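# On the Optimality of ID3 for Read-Once Formulas of Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

ID3 chooses its splits greedily, and a natural test of it is to compare its trees with the best tree of each size. Brutzkus, Daniely and Malach (2019) showed that under the uniform distribution nothing is lost on read-once DNFs with two terms. We determine the loss on read-once formulas of every depth. At depth two it is zero for any number of terms: for every $t$, an optimal tree of size $t$ is a pruning of the ID3 tree, and it can be found in polynomial time. At each fixed depth $d\ge3$, the worst-case size that ID3 needs to come within a constant $\epsilon$ of the best tree of size $t$ is $t^{\Theta((\log\log t)^{d-2})}$. For unbounded depth it is $t^{\Theta(\log t)}$. Below these sizes, every pruning can have error close to $1/2$ while the best tree of size $t$ has error close to $0$. Our upper bound is independent of the number of variables and holds for all product distributions with biases bounded away from $0$ and $1$. We also show that, measured against the size of an exact tree, ID3 is polynomial on all read-once formulas. The hierarchy therefore appears only when trees are compared size by size.

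## 1 Introduction

ID3 (Quinlan, 1986), C4.5 and CART (Breiman et al., 1984) all split a node on the feature that looks best at that node. In practice the resulting tree is stopped early or pruned, so it is much smaller than a tree that computes the target exactly. The relevant question is how much the greedy choices cost at the size that is actually used.

Brutzkus et al. (2019) made this question precise. Their metric, mean iteration statistical consistency (MIC), averages over $t$ the gap between an algorithm's tree of size $t$ and the best tree of that size. They proved that the TopDown variant of ID3 has zero MIC for conjunctions under product distributions, and for read-once DNFs with two terms under the uniform distribution. They observed small gaps for more terms, conjectured near-optimality in most cases, and asked about other targets.

In this work, we determine how far the optimality of ID3 extends within the class of read-once formulas, and how quickly it deteriorates afterwards. The answer is governed by the depth of the formula. The table gives the worst-case size of the smallest pruning of the ID3 tree whose error is within a fixed $\epsilon<1/2$ of the best tree of size $t$, under the uniform distribution.

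| Depth of the formula | Size needed by ID3 |
|---|---|
| $2$ | $t$, even for $\epsilon=0$ |
| fixed $d\ge3$ | $t^{\Theta((\log\log t)^{d-2})}$ |
| unbounded | $t^{\Theta(\log t)}$ |

The upper bound in the last row is due to Blanc et al. (2020b). We prove all the other bounds. At depth $d\ge3$ the upper bound is attained by TopDown without pruning. The lower bounds hold for every order of growing the leaves and every pruning method, and they apply equally to the Gini index and the gain ratio.

In terms of MIC, the transition is as sharp as possible. ID3 with optimal pruning has MIC exactly $0$ at depth two, and its worst-case MIC tends to $1/2$ at depth three.

The classical benchmark, the size of the smallest exact tree, does not reveal this transition. We show that against it TopDown is polynomial on read-once formulas of any depth.

## 2 Related Work

Fiat and Pechyony (2004) showed that under the uniform distribution the fully grown ID3 tree of a read-once DNF is a smallest exact tree. Brutzkus et al. (2019) treated all sizes, but only two terms. For more terms they computed optimal trees with a dynamic program whose running time bound is exponential in the number of terms. Our depth-two theorem covers all sizes and any number of terms, and it gives a polynomial-time algorithm. It concerns ID3 followed by pruning. TopDown's own order of growth is not always exactly optimal, as their experiments show.

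The work closest to our bounds for larger depth is that of Blanc, Lange and Tan. For monotone targets under the uniform distribution, Blanc et al. (2020b) showed that size $t^{O(\log t/\epsilon^2)}$ suffices, and they gave a monotone target that requires $t^{\tilde\Omega(\log t)}$. We use two of their ideas. One is to combine the inequality of O'Donnell et al. (2005) with the entropy potential of Kearns and Mansour (1999). The other is to hide a Tribes function behind a component with larger influences.

Blanc et al. (2021a) bounded the expected cost of greedy querying in terms of total influence. With the bound of Boppana (1997), this gives an overhead of $O(\log n)^{d-1}$ in the number of queries for circuits of size $n$ and depth $d$. Rossman (2018) sharpened Boppana's bound for formulas. Our Lemma 5.2 is an adaptive counterpart of these bounds for read-once formulas. It does not involve $n$, and its exponent is smaller by one.

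Lee (2009) asked whether greedy trees reach error $\epsilon$ at size $\mathrm{poly}(s,1/\epsilon)$ for every monotone target with an exact tree of size $s$. Blanc et al. (2020a) showed that they do not. We show that they do for read-once formulas. Soltani Moakhar et al. (2026) studied an influence-based rule under product distributions, also against exact trees. Finally, Peres et al. (2007) proved that the maximum-influence strategy evaluates the complete binary AND-OR tree depth first. Our Lemma 6.3 is a statement of the same kind.

## 3 Preliminaries

**Distributional Assumptions:** The input $x\in\{0,1\}^n$ has independent coordinates $x_i\sim\mathrm{Bernoulli}(p_i)$. The distribution is *$\delta$-balanced* if all $p_i\in[\delta,1-\delta]$. The label is $f(x)$, where $f$ is a *read-once formula*: a tree of AND and OR gates of arbitrary fan-in whose leaves are literals on distinct variables. Its *depth* is the largest number of gates on a path. We write $\log$ for the logarithm in base 2.

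For a Boolean function $g$, let $\mu(g)=\Pr[g=1]$, and let $g_\sigma$ be its restriction by a partial assignment $\sigma$. The *influence* of $x_i$ is $\mathrm{Inf}_i(g)=\Pr[g_{x_i=0}\ne g_{x_i=1}]$. A read-once formula is increasing or decreasing in each variable. Hence $\mathrm{Inf}_i(g)=|\mu(g_{x_i=1})-\mu(g_{x_i=0})|$, and
$$p_i(1-p_i)\,\mathrm{Inf}_i(g)=|\mathrm{Cov}(g,x_i)|\le\mu(g)(1-\mu(g)).\tag{1}$$

**Decision Trees:** The *size* of a tree is its number of internal nodes. No variable is repeated on a path. For a node $v$, let $f_v$ be the restriction of $f$ by the path to $v$, let $p(v)$ be the probability of reaching $v$, and let $q(v)=\mu(f_v)$. The influence of a query to $x_i$ at $v$ means $\mathrm{Inf}_i(f_v)$.

The error of a tree is $E(T)=\Pr[T(x)\ne f(x)]$, and $OPT(t)$ is the least error of a tree of size at most $t$. Suppose that an algorithm returns a tree $\mathcal A(t)$ of size at most $t$. Following Brutzkus et al. (2019), its MIC at $t^*$ is
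$$\frac1{t^*}\sum_{t=1}^{t^*}\big(E(\mathcal A(t))-OPT(t)\big).$$
As in that paper, algorithms have access to exact probabilities.

**Algorithm:** Let $H$ be the binary entropy. The *gain* of a split at $v$ is $H(q(v))$ minus the expected value of $H(q(\cdot))$ at the child reached. An *ID3 tree* is obtained by splitting every node with nonconstant $f_v$ on a variable of maximal gain, with ties broken arbitrarily. A *pruning* is obtained by turning some nodes into leaves and labeling all leaves by majority. TopDown, BestFirst, depth-limited ID3 and cost-complexity pruning all return prunings of an ID3 tree.

In each iteration, TopDown makes the split that maximizes $p(v)$ times the gain. This product is the decrease in $H(T)=\sum_{\text{leaves }l}p(l)H(q(l))$. We write $T_N$ for the tree after $N$ iterations, and we stop if all leaves are pure.

The following standard lemma relates gain to influence. Its proof, like every proof omitted from the main text, is in the supplementary material.

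**Lemma 3.1.** *Let $u>0$ be the largest influence in $f_v$. Under the uniform distribution, the variables of maximal gain are exactly those of influence $u$. Under a $\delta$-balanced distribution, a variable of maximal gain has influence at least $\delta u$ and gain at least $\delta u^2$.*

The first part uses only the strict concavity of $H$. So under the uniform distribution the Gini index gives the same fully grown trees. The gain ratio does too, since every split has entropy $1$.

## 4 Read-Once DNFs and the Uniform Distribution

In this section we show that at depth two the greedy choice of variables costs nothing. We treat DNFs, and CNFs follow by negating the label.

### 4.1 Setup and Additional Notations

The distribution is uniform and the target is a read-once DNF $F$. By symmetry we may assume that no variable is negated. A variable in a term of probability $a$ has influence $2a\Pr[F=0]/(1-a)$. Thus ID3 splits on a variable of a shortest term, as shown by Fiat and Pechyony (2004).

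For a labeled tree $S$ define
$$\Gamma(F,S)=\mathbb E[S(2F-1)],\qquad\Gamma'(F,S)=\mathbb E[(1-S)(1-2F)].$$
The error of $S$ equals both $\mu(F)-\Gamma(F,S)$ and $1-\mu(F)-\Gamma'(F,S)$. Only leaves labeled $1$ contribute to $\Gamma$, which is increasing in $F$. Only leaves labeled $0$ contribute to $\Gamma'$, which is decreasing in $F$.

### 4.2 Main Result

**Theorem 4.1.** *For every read-once DNF, every ID3 tree for it and every $t\ge0$, some pruning of size at most $t$ has error $OPT(t)$.*

The proof is by induction on $t$. We take an optimal tree whose root lies in a long term and modify it so that its root lies in a shortest term. One case needs the following lemma, which says that a few ones are most informative when they all fall in a shortest term.

**Lemma 4.2.** *Let $A$ be a shortest term of $F$, let $a=2^{-|A|}$, and let $R$ be the probability that no other term is true. If $\sigma$ sets exactly $j\le|A|$ variables to $1$, then $\Pr[F_\sigma=0]\ge R(1-2^ja)$.*

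*Proof of Theorem 4.1.* The case $t=0$ is trivial, and if $OPT(t)=OPT(t-1)$ we use the induction hypothesis. So assume that no tree of size less than $t$ is optimal.

It suffices to find an optimal tree whose root is a variable of a shortest term. Indeed, a symmetry of $F$ maps this variable to the root of the given ID3 tree, and the induction hypothesis then applies to the two subtrees.

Let $T$ be optimal, with root $y$. The variable $y$ appears in $F$, since otherwise one of the subtrees would be at least as good as $T$. Let $B$ be its term and let $A=x_1\wedge\dots\wedge x_{|A|}$ be a shortest term. We may assume $|A|<|B|$. Put $a=2^{-|A|}$ and $b=2^{-|B|}$, so that $2b\le a$.

Let $F_0,F_1$ be the restrictions of $F$ by $y=0$ and $y=1$, and let $S_0,S_1$ be the corresponding subtrees. The term $A$ is a shortest term of both $F_0$ and $F_1$. By induction, we may take $S_0$ and $S_1$ to be prunings of ID3 trees that query $x_1,x_2,\dots$ until they see a zero. There are four cases.

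*Case 1: Neither subtree is a leaf.* Both have root $x_1$. Exchanging the top two levels of $T$ preserves its size and the function it computes, and it puts $x_1$ at the root.

*Case 2: $S_1$ is a leaf labeled $0$, or $S_0$ is a leaf labeled $1$.* In the first situation $\Gamma(F_0,S_0)=2\Gamma(F,T)$, which is nonnegative because $T$ is optimal. Since $F\ge F_0$, we get $\Gamma(F,S_0)\ge\Gamma(F,T)$. So the smaller tree $S_0$ is optimal, a contradiction. The second situation is the same with $\Gamma'$, $F_1$ and $S_1$.

*Case 3: $S_1$ is a leaf labeled $1$, and $S_0$ is not a leaf.* Along its 1-branches, $S_0$ queries $x_1,\dots,x_j$ for some $j\ge1$ and then reaches a leaf $l$. Let $L_i$ be the subtree on the branch $x_i=0$. It queries no variable of $A$ or $B$.

Let $R'$ be the probability that no term other than $A$ and $B$ is true. At $l$, the probability that $F=0$ is
$$R'(1-2^ja)\le R'(1-a)(1-2b).$$
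The right side is the probability that $F=0$ at the leaf $S_1$, which is at most $1/2$. So we may label $l$ with $1$, and then all leaves labeled $0$ lie in the trees $L_i$.

Now replace the root $y$ by $x_1$, and replace the queries $x_1,\dots,x_j$ of $S_0$ by $j$ variables of $B$. Each $L_i$ is still reached with probability $2^{-i-1}$, with both $A$ and $B$ false. Hence $\Gamma'$ is unchanged and the new tree is optimal.

*Case 4: $S_0$ is a leaf labeled $0$.* Then $\Gamma(F,T)=\frac12\Gamma(F_1,S_1)$ and $\Gamma(F,S_1)=\Gamma(F,T)+\frac12\Gamma(F_0,S_1)$. Since $S_1$ is not optimal for $F$, we have $\Gamma(F_0,S_1)<0$. With $R$ as in Lemma 4.2,
$$\Gamma(F,T)<\tfrac12\big(\Gamma(F_1,S_1)-\Gamma(F_0,S_1)\big)\le\Pr[F_1\ne F_0]=2b\,\frac{\Pr[F=0]}{1-b}\le aR.\tag{2}$$

For $0\le j\le|A|$, let $P_j$ be the tree of size $j$ that computes $x_1\wedge\dots\wedge x_j$, and put
$$g_j=\Gamma(F,P_j)=2^{-j}\big(1-2R(1-2^ja)\big).$$
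Then $g_{|A|}=a\ge aR$ and $g_j=aR+g_{j-1}/2$. If $t\ge|A|$, then by (2) the tree $P_{|A|}$ is better than $T$. If $t<|A|$ and $g_{t-1}\ge0$, then $P_t$ is better than $T$. Therefore $t<|A|$ and $g_{t-1}<0$, that is, $R(1-2^{t-1}a)>1/2$.

By Lemma 4.2, a leaf of $T$ whose path contains at most $t-1$ ones contributes at most $0$ to $\Gamma(F,T)$. At most one leaf has $t$ ones on its path. It has probability $2^{-t}$ and, by the same lemma, contributes at most $\max(0,g_t)$. We have $\Gamma(F,T)>0$ because a single leaf is not optimal. So $\Gamma(F,T)\le g_t$, and $P_t$ is an optimal tree with root $x_1$. ∎

### 4.3 Efficient Calculation of Optimal Trees

Order the terms by width. Let $F_{j,r}$ consist of $r$ variables of the $j$-th term together with all later terms, and let $F_{j+1}$ consist of the later terms alone. These are the only formulas that occur in the ID3 tree that follows this order. By Theorem 4.1, for $r,t\ge1$,
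$$OPT(F_{j,r},t)=\min_{0\le i<t}\Big\{\tfrac12OPT(F_{j+1},i)+\tfrac12OPT(F_{j,r-1},t-1-i)\Big\}.$$
For $t=0$, and for a constant formula, the value is $\min(\mu,1-\mu)$. There are $O(n)$ formulas. The terms need not be given, since following the ID3 branches that increase $q$ spells out a shortest remaining term. This gives the following.

**Corollary 4.3.** *For read-once DNFs under the uniform distribution, an optimal tree of size at most $t$ can be computed from the formula with $O(nt^2)$ arithmetic operations. ID3 with optimal pruning can be implemented in polynomial time, and its MIC is $0$ for every $t^*$.*

## 5 Formulas of Bounded Depth and Product Distributions

In this section we prove the upper bound for every depth.

### 5.1 Setup and Additional Notations

The distribution is $\delta$-balanced and $f$ has depth at most $d$, where $d\ge2$. We write $k=d-2$. An expression raised to the power $k=0$ is read as $1$.

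A *block* is a maximal subformula of depth at most $1$. So a block is either a gate whose inputs are all literals, or a literal that feeds into any other gate. The blocks partition the variables of $f$. A query is *opening* if no variable of its block has been fixed before it.

### 5.2 Main Result

**Theorem 5.1.** *For all $\epsilon,\delta\in(0,1/2]$ there is a constant $C=C(\epsilon,\delta)$ such that for all $d\ge2$ and $t\ge16$, TopDown satisfies $E(T_N)\le OPT(t)+\epsilon$ whenever*
$$N\ge t^{C\kappa},\qquad\kappa=\Big(6+\frac{2\log\log t}{d-2}\Big)^{d-2}.$$

For $d=2$, this proves the conjecture of Brutzkus et al. (2019) up to a polynomial increase in size, for every balanced product distribution.

The proof has two parts. First, no adaptive strategy can keep finding influential variables in a shallow read-once formula for long (Lemmas 5.2 and 5.3). Second, once the influential variables run out, no small tree can improve much on a leaf (Lemma 5.4). The key step is the following inequality.

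**Lemma 5.2.** *For every $\alpha>0$ and every decision tree, the queries made on a random input satisfy*
$$\mathbb E\Big[\sum_{\text{opening queries}}(\text{influence of the query})^{1+\alpha}\Big]\le\frac1\delta\Big(2+\frac1\alpha\Big)^{d-2}.$$

*Proof.* By adding unary gates at the top, assume that $f$ has depth at least $2$. We keep the gates and blocks of $f$ fixed under restrictions.

Let $g$ be a subformula that is a union of blocks, and let $\rho$ be a restriction. For a tree on the free variables of $g$, consider the expected sum of $\mathrm{Inf}_i(g_\sigma)^{1+\alpha}$ over its opening queries. Here $x_i$ is the queried variable, $\sigma$ consists of $\rho$ and the earlier answers, and a query is opening if $\sigma$ fixes nothing in its block. Let $V(g,\rho)$ be the maximum of this quantity over all trees. We show by induction on $h\ge1$ that if $g$ has depth at most $h$, then for all $\rho$,
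$$V(g,\rho)\le c_h\,\mu(g_\rho)(1-\mu(g_\rho)),\qquad c_h=\frac2\delta\Big(2+\frac1\alpha\Big)^{h-1}.$$

A block receives at most one opening query, so the case $h=1$ follows from (1). For the inductive step, put $c=c_{h-1}$. The claim is invariant under negation, so assume $g=g_1\wedge\dots\wedge g_m$. Write
$$\mu=\mu(g_\rho),\qquad\mu_j(\sigma)=\mu((g_j)_\sigma),\qquad\pi_j(\sigma)=\prod_{j'\ne j}\mu_{j'}(\sigma).$$
A query of influence $\iota$ in $g_j$ has influence $\pi_j(\sigma)\iota$ in $g$. Define $W(\rho)$ like $V(g,\rho)$, but with the larger summand $\pi_j(\sigma)\iota^{1+\alpha}$.

Consider the part of this sum that comes from queries in $g_j$. The factor $\pi_j(\sigma)$ is the conditional probability that all other inputs of $g$ are true. So we may replace it by the indicator of this event without changing the expectation. Once all variables outside $g_j$ are fixed, the indicator is constant and the tree becomes a tree on $g_j$. Therefore
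$$W(\rho)\le\sum_j\pi_j(\rho)V(g_j,\rho)\le c\,\mu\sum_j(1-\mu_j(\rho)).\tag{3}$$
Since $1-z\le\ln(1/z)$, this gives a first bound:
$$V(g,\rho)\le c\,\mu\ln(1/\mu)\le c\min(1-\mu,\,1/e).\tag{4}$$

For a second bound, write
$$(\pi\iota)^{1+\alpha}=\int_0^\infty\alpha e^{-\alpha u}\,\mathbf 1[\pi\ge e^{-u}]\;\pi\iota^{1+\alpha}\,du.$$
Fix $u$, and stop the tree at the first node $\sigma$ at which some $\pi_j(\sigma)\ge e^{-u}$. The indicator vanishes for all earlier queries. At this node,
$$\sum_{j'}(1-\mu_{j'}(\sigma))\le1+\ln(1/\pi_j(\sigma))\le1+u.$$
By (3), the expected sum of $\pi\iota^{1+\alpha}$ over the remaining opening queries is at most $c(1+u)\mu(g_\sigma)$. The conditional mean of $g$ is a nonnegative martingale, so averaging over the stopping nodes gives at most $c(1+u)\mu$. Integrating over $u$,
$$V(g,\rho)\le c\,(1+1/\alpha)\,\mu.\tag{5}$$

Adding $\mu$ times (4) to $1-\mu$ times (5) gives $V(g,\rho)\le c(2+1/\alpha)\mu(1-\mu)$, which completes the induction. At the top gate of $f$ we use only (4), and get $V\le c_{d-1}/e\le\delta^{-1}(2+1/\alpha)^{d-2}$. ∎

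Optimizing $\alpha$ gives a bound on the number of influential queries.

**Lemma 5.3.** *Let $0<\theta<1$. If every query of a tree has influence at least $\theta$, then its expected number of queries is at most*
$$\frac1{\delta^2\theta}\Big(2e+\frac{e\ln(1/\theta)}k\Big)^k.$$

The next lemma converts such a bound into a guarantee for TopDown, following the approach of Blanc et al. (2020b). It holds for read-once formulas of any depth.

**Lemma 5.4.** *Let $t\ge1$ and $\eta=\epsilon/\log(t+1)$. Call a node* active *if it and all of its ancestors have a variable of influence at least $\eta$. Suppose that in every ID3 tree, an active node at depth $K$ is reached with probability at most $\epsilon$. Then $E(T_N)\le OPT(t)+\epsilon$ for all $N\ge\delta^{-K}\eta^{-2}$.*

*Proof of Theorem 5.1.* By Lemma 3.1, ID3's query at an active node has influence at least $\theta=\delta\eta$. The restriction of $f$ at an active node is again a read-once formula of depth at most $d$. So from any active node, the expected number of active nodes still to be visited is at most the bound $B$ of Lemma 5.3.

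For $t\ge16$ we have $e\ln\log(t+1)\le2\log\log t$. For $k\ge1$, apply $(X+Y/k)^k\le X^ke^{Y/X}$ with $X=6+2(\log\log t)/k$ and $Y=e\ln(1/(\delta\epsilon))$. This gives
$$B\le\delta^{-4}\epsilon^{-2}\,\kappa\log(t+1),$$
which also holds for $k=0$.

By Markov's inequality, from an active node we reach an active node $\lceil2B\rceil$ levels deeper with probability at most $1/2$. Hence Lemma 5.4 applies with $K=\lceil2B\rceil\lceil\log(1/\epsilon)\rceil$, and $\delta^{-K}\eta^{-2}\le t^{C\kappa}$ for a suitable $C(\epsilon,\delta)$. ∎

## 6 Hard Formulas and the Uniform Distribution

In this section we show that Theorem 5.1 is tight. We construct formulas that are rarely true, but that hold ID3's attention for a long time once it starts on them.

### 6.1 Setup and Additional Notations

The distribution is uniform, so every influence in a read-once formula $G$ is at most $2\mu(G)$. We call a nonconstant $G$ *sticky* if, in every ID3 tree for $G$, the first query has influence exactly $2\mu(G)$ and every later query has influence greater than $2\mu(G)$. A single variable is sticky.

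For each $h\in\{1,2,\dots\}\cup\{\infty\}$ we define a sequence of formulas
$$G^h_j=\neg(U_0\vee U_1\vee\dots\vee U_{j-1}),\qquad j\ge1,$$
where the $U_j$ use disjoint variables. Omitting $h$, we write $R_j=\mu(G^h_j)$ and $r_j=\mu(U_j)$. The formula $U_0$ is a variable. For $j\ge1$:

- If $h=1$, then $U_j$ is a variable.
- If $2\le h<\infty$, then $U_j$ is a copy of the last formula in the sequence $G^{h-1}$ whose mean is at least $R_j$.
- If $h=\infty$, then $U_j$ is a copy of $G^\infty_j$.

We have $R_1=1/2$ and $R_{j+1}=R_j(1-r_j)$, with $R_j\le r_j\le1/2$. It follows that $R_{j+1}\ge R_j/2$ and $R_j\le1/(j+1)$. So the sequences are well defined, $r_j$ is nonincreasing, and $r_j<2R_j$ when $h\ge2$. After pushing negations to the leaves, $G^h_j$ has depth at most $h$.

For example, $G^1_j$ is a conjunction of $j$ literals, and $G^2_j$ is a CNF whose clause widths increase gradually.

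### 6.2 Main Result

**Theorem 6.1.** *For every $\epsilon\in(0,1/2)$ there are $c>0$ and $t_0$ such that the following holds for all $d\ge3$ and $t\ge t_0$. There is a read-once formula of depth at most $d$ with $OPT(t)\le\epsilon$, such that every pruning of an ID3 tree of size at most*
$$t^{c\kappa'},\qquad\kappa'=\Big(\frac{\log\log t}{25(d-2)}\Big)^{d-2},$$
*has error at least $1/2-\epsilon$. With no restriction on the depth, the same holds with $\kappa'=\log t$.*

For fixed $d$, the exponents $\kappa$ and $\kappa'$ differ by a constant factor. Throughout the range $3\le d\le\log\log t$, both have the form $(\Theta(\log\log t)/d)^{d-2}$.

Taking $d=3$ and $t=\lceil\sqrt{t^*}\rceil$, for large $t^*$ we get a gap of at least $1/2-2\epsilon$ at every size between $t$ and $t^*$. This gives the following contrast to Corollary 4.3.

**Corollary 6.2.** *For every algorithm that returns prunings of ID3 trees, the worst-case MIC over read-once formulas of depth three tends to $1/2$ as $t^*\to\infty$.*

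To prove the theorem, we first describe ID3 on an OR of sticky formulas (Lemma 6.3). We then show that our formulas are sticky (Lemma 6.4) and expensive to evaluate (Lemma 6.5). Finally, we use them to delay ID3 while a Tribes function determines the label on most inputs.

**Lemma 6.3.** *Let $F$ be an OR of sticky formulas on disjoint variables. Then ID3 evaluates them one at a time, in nonincreasing order of their means, until one is true or all are false. Within each it follows an ID3 tree for that formula.*

*Proof.* Consider a node $\sigma$ at which $F$ is undetermined. A variable $x_i$ of a disjunct $U$ has influence
$$\Pr[F_\sigma=0]\cdot\frac{\mathrm{Inf}_i(U_\sigma)}{1-\mu(U_\sigma)}.$$
So ID3 picks a most influential variable of a disjunct that maximizes the score $\max_i\mathrm{Inf}_i(U_\sigma)/(1-\mu(U_\sigma))$.

An untouched disjunct of mean $r$ has score $2r/(1-r)$, which increases with $r$. After it is started and until it is determined, its largest influence exceeds $2r$, and hence its conditional mean exceeds $r$. Its score therefore exceeds $2r/(1-r)$, while the other scores are unchanged. ∎

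**Lemma 6.4.** *Every $G^h_m$ is sticky.*

*Proof.* By induction, the formulas $U_j$ are sticky. Negation does not change influences, so Lemma 6.3 applies. Disjuncts of equal mean are copies of one formula, so up to renaming ID3 evaluates $U_0,U_1,\dots$ in order.

While it evaluates $U_j$, the later disjuncts are all false with probability $R_m/R_{j+1}$. Each of these queries therefore has influence at least $2r_jR_m/R_{j+1}$ in $G^h_m$. For $j=0$ there is one query, of influence exactly $2R_m$. For $j\ge1$ we have $r_j\ge R_j>R_{j+1}$, so the influence exceeds $2R_m$. ∎

Let $X(G)$ be the number of queries that ID3 makes on $G$ for a random input. For our formulas, the same induction shows that its distribution does not depend on how ties are broken. It also shows that $X(G^h_j)$ is stochastically increasing in $j$, and that
$$\mathbb EX(G^h_{j+1})=\mathbb EX(G^h_j)+R_j\,\mathbb EX(U_j).\tag{6}$$

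**Lemma 6.5.** *Let $G=G^h_j$ have mean $R$.*

1. *If $h$ is finite, $a>0$ and $\log(1/R)\ge(h-1)a$, then $\mathbb EX(G)\ge(a/8)^{h-1}$.*
2. *If $h=\infty$, then $\mathbb EX(G)\ge1/(4R)$.*
3. *In all cases, $\mathbb E[X(G)^2]\le\mathbb EX(G)/(2R^2)$.*

*Proof of Theorem 6.1.* Let $h=d-1$, or $h=\infty$ for unrestricted depth. All asymptotics below are as $t\to\infty$ and are uniform in $h$. Put
$$\gamma=\epsilon/5,\qquad w=\Big\lfloor\log\frac{\log t}3\Big\rfloor,\qquad m=\lfloor2^w\ln2\rfloor,\qquad M=\lfloor\gamma2^{w-1}\rfloor.$$

Let $Z$ be the Tribes function with $m$ disjoint terms of width $w$, so that $\mu(Z)=1/2+o(1)$. Let $G$ be the last formula in the sequence $G^h$ whose mean exceeds $2^{-w}$. Its mean is at most $2^{1-w}$. The target $f$ is the OR of the terms of $Z$ and $M$ disjoint copies of $G$. It has depth at most $h+1$. Some copy is true with probability at most $\gamma$, so $\Pr[f\ne Z]\le\gamma$.

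*A good tree of size $t$.* Evaluate the terms of $Z$ one at a time, and stop after $3m$ queries. The size is less than $2^{3m}\le t$. Each query falsifies the current term with probability $1/2$. So $Z$ remains undetermined with probability at most $\Pr[\mathrm{Bin}(3m,1/2)<m]=o(1)$. Hence $OPT(t)\le\gamma+o(1)\le\epsilon$.

*ID3 is delayed.* The terms of $Z$ are sticky and have smaller mean than $G$. By Lemma 6.3, ID3 evaluates all copies of $G$ before it queries $Z$.

Let $G'$ be a formula that precedes $G$ in its sequence. Let $r$ be its mean, let $\beta=\mathbb EX(G')$, and put $D=M\beta/2$. If the evaluation were continued through all $M$ copies, their query counts would be independent, and each would stochastically dominate $X(G')$. By Chebyshev's inequality and part 3 of Lemma 6.5, their sum is less than $D$ with probability at most $2/(M\beta r^2)$. We choose $G'$ so that this is at most $\gamma$.

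- For finite $h$, let $G'$ be the first formula with mean at most $2^{-w/3}$. Then $r\ge2^{-w/3-1}$, so $M\beta r^2\to\infty$. Part 1 of Lemma 6.5 with $a=w/(3(d-2))$ gives $\beta\ge(w/(24(d-2)))^{d-2}\ge\kappa'$.
- For $h=\infty$, let $G'$ be the last formula with mean at least $8/(\gamma M)$. Then $r<16/(\gamma M)$. Part 2 gives $M\beta r^2\ge Mr/4\ge2/\gamma$ and $\beta\ge\gamma M/64$.

In both cases $r>2^{1-w}$ for large $t$, so $G'$ does precede $G$. Also $M\ge\gamma(\log t)/24$ for large $t$. Therefore $D\to\infty$, and $D\ge2c\kappa'\log t$ for some $c=c(\epsilon)>0$. With probability at least $1-2\gamma$, the ID3 path makes at least $D$ queries before it queries any variable of $Z$.

*Small prunings fail.* Let $T$ be a pruning of size at most $t^{c\kappa'}\le2^{D/2}$. Its leaves of depth greater than $D$ have total probability at most $(2^{D/2}+1)2^{-D}\le\gamma$. So with probability at least $1-3\gamma$, the leaf reached fixes no variable of $Z$. At such a leaf, $T$ disagrees with $Z$ with conditional probability at least $1/2-o(1)$. Hence
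$$E(T)\ge(1-3\gamma)(1/2-o(1))-\gamma\ge1/2-\epsilon.\qquad∎$$

## 7 Exact Trees and the Uniform Distribution

In this section we show that the loss in Theorem 6.1 disappears, up to a polynomial, when ID3 is compared only with trees of zero error.

### 7.1 Setup and Additional Notations

The distribution is uniform. We keep formulas in *normal form*: every gate has at least two inputs, and AND and OR gates alternate. Let $b(f)$ be the number of gates of $f$ whose inputs are all literals. For a literal or a constant, $b=0$. Let $\varphi=(1+\sqrt5)/2$.

### 7.2 Main Result

**Theorem 7.1.** *Suppose that a read-once formula of any depth is computed exactly by a tree of size $s\ge1$, and let $0<\epsilon\le1/2$. Then $E(T_N)\le\epsilon$ for all $N\ge2(s+1)^4\log^2(s+1)/\epsilon^6$.*

The quantity $b(f)$ controls both sides of the comparison. No tree can reduce it quickly, and ID3 reduces it at a constant rate.

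**Lemma 7.2.**

1. *Every tree that computes $f$ has at least $\varphi^{b(f)}$ leaves.*
2. *If $b(f)\ge1$, then one answer to ID3's query decreases $b$, and the other does not increase it.*

*Proof of Theorem 7.1.* Give a node $v$ the potential $\varphi^{b(f_v)}$ if $f_v$ is nonconstant, and $0$ otherwise. By Lemma 7.2, the initial potential is at most $s+1$, and each ID3 query multiplies its expectation by at most $(1+\varphi^{-1})/2=\varphi/2$.

Since $(\varphi/2)^4<1/2$, a nonconstant node at depth $K=\lceil4\log((s+1)/\epsilon)\rceil$ is reached with probability at most $\epsilon$. The claim follows from Lemma 5.4 with $t=s$ and $\delta=1/2$. ∎

## 8 Conclusion

We determined how the trees of ID3 compare with optimal trees on read-once formulas under the uniform distribution. At depth two, a single greedy tree contains an optimal tree of every size. Each further level of depth multiplies the worst-case exponent by a factor of order $\log\log t$. With unrestricted depth, read-once formulas are as hard for ID3 as arbitrary monotone targets. Comparison with exact trees shows only a polynomial loss, which supports the use of size-by-size metrics such as MIC.

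Several questions remain. Under the uniform distribution, the query algorithm of Blanc et al. (2021b) finds a tree of size $t$ within a constant $\epsilon$ of optimal in time $\mathrm{poly}(n)\cdot t^{O(\log\log t)}$. We do not know whether polynomial time suffices for read-once formulas of every depth. It would also be useful to know whether Theorem 4.1 holds for the squared and logarithmic losses. Finally, our lower bounds are asymptotic, and it remains to find the smallest sizes at which a large gap appears.

---

# Supplementary Material

## A Proof of Lemma 3.1

A split on a variable $x_i$ of influence $\iota$ moves $q=q(v)$ by $p_i\iota$ in one direction or by $(1-p_i)\iota$ in the other, and it preserves the mean. Under the uniform distribution the gain is $H(q)-\frac12H(q-\iota/2)-\frac12H(q+\iota/2)$. By strict concavity, this is strictly increasing in $\iota$.

In the balanced case, a variable of influence $u$ moves $q$ by at least $\delta u$ in each direction. Let $\ell$ be the chord of $H$ between its two outcomes. Its gain is $H(q)-\ell(q)$. A variable of influence less than $\delta u$ has both outcomes strictly inside this interval, where $H>\ell$. So its gain is smaller.

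Finally, $H''\le-4$, so the gain of a variable of influence $u$ is at least $2p_i(1-p_i)u^2\ge\delta u^2$. ∎

## B Proof of Lemma 4.2

By monotonicity we may assume that $\sigma$ sets no variable to $0$. Suppose that the $i$-th term has probability $a_i\le a$ and receives $j_i$ ones. These ones multiply $\Pr[F=0]$ by
$$1-(2^{j_i}-1)\frac{a_i}{1-a_i}\ \ge\ 1-(2^{j_i}-1)\frac a{1-a}\ \ge\ 0.$$
We have $\sum_i(2^{j_i}-1)\le2^j-1$, and $\prod_i(1-z_i)\ge1-\sum_iz_i$ for $z_i\in[0,1]$. So the product of the factors is at least $(1-2^ja)/(1-a)$. The claim follows since $\Pr[F=0]=(1-a)R$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.3

Each query makes its block constant with conditional probability at least $\delta$. After that the variables of the block have zero influence and are not queried. So the expected number of queries is at most $1/\delta$ times the expected number of opening queries. By Lemma 5.2, it is at most
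$$\delta^{-2}\theta^{-1-\alpha}(2+1/\alpha)^k.$$
For $k\ge1$ take $\alpha=k/\ln(1/\theta)$, so that $\theta^{-\alpha}=e^k$. For $k=0$ let $\alpha\to0$. ∎

### C.2 Proof of Lemma 5.4

We use the two-function inequality of O'Donnell et al. (2005). For a Boolean function $g$, a tree $T$, and independent inputs $x,x'$ from a product distribution, it states that
$$\Pr[T(x)\ne g(x')]-\Pr[T(x)\ne g(x)]\le\sum_i\Pr[T\text{ queries }x_i]\cdot2p_i(1-p_i)\,\mathrm{Inf}_i(g).$$

The first probability is at least $\min(\mu(g),1-\mu(g))$. The entropy of the leaf reached equals $\sum_i\Pr[T\text{ queries }x_i]H(p_i)$, and it is at most $\log(t+1)$ if $T$ has size at most $t$. Since $H(p)\ge4p(1-p)$, we get
$$\min(\mu(g),1-\mu(g))\le\Pr[T\ne g]+\tfrac12\log(t+1)\max_i\mathrm{Inf}_i(g).\tag{7}$$

Take the ID3 tree obtained by running TopDown to completion. Let $S$ be the pruning whose internal nodes are the active nodes of depth less than $K$. The active leaves of $S$ have total probability at most $\epsilon$, so they contribute at most $\epsilon/2$ to its error. At every other leaf $l$, all influences are less than $\eta$. Apply (7) to $f_l$ and the restriction to $l$ of an optimal tree of size at most $t$. Averaging shows that these leaves contribute at most $OPT(t)+\epsilon/2$. Hence $E(S)\le OPT(t)+\epsilon$.

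As long as TopDown's tree does not contain $S$, one of its leaves is an internal node of $S$. This leaf has probability at least $\delta^{K-1}$. By Lemma 3.1 it has a split of gain at least $\delta\eta^2$. So the next iteration decreases $H(T)$ by at least $\delta^K\eta^2$. Since $0\le H(T)\le1$, the tree $T_N$ contains $S$ when $N\ge\delta^{-K}\eta^{-2}$. Further splits do not increase the error. ∎

## D Proof of Lemma 6.5

*Part 1.* We use induction on $h$. Since $X(G)\ge1$, the claim holds if $h=1$ or $a\le8$. Assume $h\ge2$ and $a>8$, and let $\ell_i=\log(1/R_i)$. Since $r_i\le\min(1/2,2R_i)$,
$$\ell_{i+1}-\ell_i=-\log(1-r_i)\le2r_i\le\min(1,4R_i).$$

Let $i_0$ be the first index with $\ell_{i_0}\ge(h-2)a+1$. As $\ell_1=1$, we have $\ell_{i_0}\le(h-2)a+2$. Therefore
$$\sum_{i_0\le i<j}R_i\ge\frac{\ell_j-\ell_{i_0}}4\ge\frac{a-2}4\ge\frac a8.$$
For $i\ge i_0$ we have $\log(1/r_i)\ge\ell_i-1\ge(h-2)a$. By induction $\mathbb EX(U_i)\ge(a/8)^{h-2}$, and summing (6) proves the claim.

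*Part 2.* Let $\beta_j=\mathbb EX(G^\infty_j)$. We have $R_{j+1}=R_j(1-R_j)$, and (6) gives $\beta_{j+1}=\beta_j(1+R_j)$. Hence
$$\beta_jR_j=\frac12\prod_{1\le i<j}(1-R_i^2)\ge\frac12\prod_{i\ge1}\Big(1-\frac1{(i+1)^2}\Big)=\frac14.$$

*Part 3.* Along the ID3 path, the conditional mean of $G$ is a martingale in $[0,1]$. By stickiness, each query changes it by at least $R$ in absolute value. From any node, the expected sum of the remaining squared increments is at most $1/4$. So the expected number of remaining queries is at most $1/(4R^2)$.

Write $X=X(G)$. Since $X^2\le2\sum_{i\ge1}\mathbf 1[X\ge i](X-i+1)$, we get
$$\mathbb E[X^2]\le2\sum_{i\ge1}\frac{\Pr[X\ge i]}{4R^2}=\frac{\mathbb EX}{2R^2}.\qquad∎$$

## E Proof of Lemma 7.2

Let $x$ be a variable whose literal feeds into a gate $g$. One value of $x$ deletes this literal from $g$. The other, *controlling*, value makes $g$ constant. This deletes $g$ from its parent, or makes $f$ constant if $g$ is the top gate. A gate left with one input is replaced by that input. If that input is a gate, it merges with the gate above, when there is one.

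The number $b$ counts the leaves of the tree formed by the gates. Consider deleting an input $u$ from a gate $g$.

- If $u$ is a literal, its removal does not change $b$.
- If $u$ is a gate, its removal lowers $b$ by $b(u)$ when $g$ has another gate as an input, and by $b(u)-1$ otherwise.
- Restoring the normal form lowers $b$ by $0$ or $1$ more. It lowers $b$ only if the single remaining input of $g$ is a literal, or a gate whose inputs are all literals.

In particular, a deletion never increases $b$, and it lowers $b$ by at most $b(u)+1$. Deleting a literal lowers $b$ only if $b(g)=1$.

*Part 1.* We use induction on the tree. The claim is trivial if $b=b(f)=0$. Let $x$ be the variable at the root. If some value of $x$ leaves $b$ unchanged, we apply the induction hypothesis to that subtree.

Otherwise $x$ feeds into a gate $g$ with $b(g)=1$. Then one value lowers $b$ by $1$, and the controlling value lowers it by at most $2$. The tree has at least $\varphi^{b-1}+\varphi^{b-2}=\varphi^b$ leaves.

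*Part 2.* Suppose that ID3 queries $x$, which feeds into $g$. Neither answer increases $b$. If $g$ is the top gate, the controlling value reduces $b$ to $0$.

Otherwise let $g'$ be the parent of $g$. By duality assume that $g$ is an OR and $g'$ is an AND. Suppose that $g'$ has a literal input on a variable $y$. Then
$$\frac{\mathrm{Inf}_x(f)}{\mathrm{Inf}_y(f)}=\frac{\mathrm{Inf}_x(g)/2}{\mu(g)}<1,$$
because $\mu(g)>1/2$. This contradicts the choice of $x$. So all inputs of $g'$ are gates, and the controlling value lowers $b$ by at least $b(g)\ge1$. ∎
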